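# Minimax Error of Learning with Bounded Laplacian Energy, for Every Density and Down to Noiseless Labels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the minimax squared error of learning a function with $|f|\le1$ and bounded Laplacian energy from $n$ randomly placed labels, when the marginal distribution is known. The result holds for every density, every finite weighted graph, and every Gaussian noise level $0\le\sigma\le1$, including exact labels. The upper and lower bounds agree up to absolute constant factors in the error and in $n$. They are governed by local eigenvalue counts, which compare the number of low Dirichlet eigenvalues of each region with the number of labels it expects. The upper bound is attained by a linear rule, obtained from a minimax argument, that also tolerates systematic label errors.

## 1 Introduction

Graph-based semi-supervised learning (SSL) assumes that a good predictor varies little where the data are dense (Zhu et al., 2003). With unlimited unlabeled data from a density $p$, and a suitably normalized graph, this variation is the energy

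$$J_p(f)=\int_\Omega\|\nabla f(x)\|^2p(x)\,dx. \tag{1}$$

Minimizing (1) subject to the labels fails in dimension two and higher (Nadler et al., 2009). Zhou and Srebro (2011) showed that the energy nevertheless controls sample complexity. For a smooth density bounded above and below on a compact $d$-dimensional domain, they bound the error of least squares on the first $k$ Laplacian eigenfunctions (Belkin and Niyogi, 2004) by a quantity of order

$$\frac{J_p(f)}{\lambda_{k+1}}+\frac{k\log n}{n}. \tag{2}$$

The question behind their work is how many labels are needed when some predictor has both small energy and *small error*. The bound (2) does not settle it, since its second term pays for noise even when the labels are exact. For exact labels and a uniform density on a regular domain, the optimal error is of order $n^{-2/d}$ (Krieg et al., 2022). We know of no matching upper and lower bounds for exact labels under general densities or on general graphs.

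This paper gives such bounds. Let $N_B(A,\lambda)$ count the Dirichlet eigenvalues of a region $A$ below $\lambda$, with squared norms measured only on a set $B$. For energy budget $\beta$ and noise level $\sigma$, put

$$\delta(m)=\inf\left\{\frac{\beta}{\lambda}+p(B^c)+\frac{\sigma^2N_B(\Omega,\lambda)}{m}\ :\ N_B(A,\lambda)\le m\,p(A)\text{ for all }A\right\}, \tag{3}$$

where the infimum is over $\lambda>0$ and measurable $B$. The constraint says that no region has more modes than it would expect labels in a sample of size $m$. Our main result (Theorem 10) is that, for known $p$, $|f|\le1$ and $0\le\sigma\le1$, the minimax error $R(n)$ satisfies

$$c\,\Psi(Cn)\le R(n)\le C\,\Psi(cn),\qquad \Psi(t)=\sup_{m\ge3/2}e^{-t/m}\delta(m). \tag{4}$$

The constants are absolute. There is no logarithmic loss, and no assumption on the dimension, on the regularity of $p$, or on the eigenfunctions.

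There are two consequences. First, a constant factor more labels lets a linear rule match the optimal noiseless error up to a constant, even if the labels are corrupted in $[-1,1]$ at a mean square level equal to that error (Corollary 11). Second, the growth of the eigenvalues does not determine the noiseless rate. Among densities whose eigenvalues all grow like $k^{2/d}$, its exponent takes every value in $(2/(d+2),\,2/d]$ (Theorem 12).

The main step is Theorem 6. It turns a failure of linear prediction into regions with too many modes, using the fact that Lipschitz maps do not increase energy by more than their squared Lipschitz constant.

## 2 Setup

Let $(\Omega,p)$ be a probability space and $\|\cdot\|$ the norm of $L^2(p)$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between statements.

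### 2.1 Energies

An *energy* is a nonnegative quadratic form $J$ on a linear space $\mathcal D$ of bounded measurable functions, with the following property. For $F\in\mathcal D^k$ write $J(F)=\sum_iJ(F_i)$. If $T:\mathbb R^k\to\mathbb R^l$ is $\ell$-Lipschitz, then

$$T\circ F\in\mathcal D^l\quad\text{and}\quad J(T\circ F)\le\ell^2J(F). \tag{5}$$

In particular, constants have zero energy. There are two main examples.

- The form (1) on bounded Lipschitz functions, for any density on a domain or Riemannian manifold. Here (5) follows by comparing directional derivatives almost everywhere.
- The form $\frac12\sum_{i,j}w_{ij}(f_i-f_j)^2$ on a finite graph with nonnegative weights, for any distribution $p$ on the vertices.

Suppose countably many maps $T_a$ are $\ell$-Lipschitz and at most $r$ of them are nonzero at any point. Every finite collection of them is then jointly $\sqrt{2r}\,\ell$-Lipschitz, so

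$$\sum_aJ(T_a\circ F)\le2r\ell^2J(F). \tag{6}$$

### 2.2 The Learning Problem

Fix $\beta>0$ and $\sigma\in[0,1]$, and let
$$\mathcal F=\{f\in\mathcal D:\ |f|\le1,\ J(f)\le\beta\}.$$
The learner knows $p$, $J$, $\beta$ and $\sigma$. It observes i.i.d. points $x_1,\dots,x_n\sim p$ with labels $y_i=f(x_i)+\sigma\varepsilon_i$, where the $\varepsilon_i$ are independent standard Gaussians. The minimax error is
$$R(n)=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|^2.$$

Our upper bound allows more general labels. A *label distribution* $P$ has marginal $p$, regression function $h(x)=\mathbb E[y\mid x]$ with $|h|\le1$, and $\operatorname{Var}(y\mid x)\le1$. Its misfit to $f$ is
$$L(f,P)=\|h-f\|^2+\int\big(\operatorname{Var}(y\mid x)-\sigma^2\big)_+\,dp.$$
For $\sigma=0$ this is the prediction error $\mathbb E(y-f(x))^2$. A *linear rule* has the form $\hat f(x)=\sum_iw_i(x,x_1,\dots,x_n)\,y_i$.

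### 2.3 Two Auxiliary Maps

Fix a 2-Lipschitz function $\chi:\mathbb R\to[0,1]$ that equals 1 on $[1,2]$ and vanishes outside $(1/2,4)$. For any $t\geq 0$, at most three powers of two $a$ have $\chi(t/a)\ne0$.

We also need a finite-dimensional substitute for the Gaussian kernel.

**Lemma 1.** *For every $k$ and $r>0$ there is a 1-Lipschitz map $\Phi$ from $\mathbb R^k$ to a Euclidean unit sphere such that $\langle\Phi(z),\Phi(z')\rangle^2\le e^{-|z-z'|^2/4}$ whenever $|z|,|z'|\le r$.*

*Proof.* Take an integer $q\ge r^2$. Let $e(z)=(\sqrt q,z)/\sqrt{q+|z|^2}$, which is $q^{-1/2}$-Lipschitz, and let $\Phi=e^{\otimes q}$. With $\rho=\langle e(z),e(z')\rangle$,
$$|\Phi(z)-\Phi(z')|^2=2(1-\rho^q)\le2q(1-\rho)\le|z-z'|^2.$$
On the ball of radius $r$,
$$1-\rho^2\ge\frac{q|z-z'|^2}{(q+|z|^2)(q+|z'|^2)}\ge\frac{|z-z'|^2}{4q},$$
which gives the bound on $\rho^{2q}$. □

## 3 Local Eigenvalue Counts

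For measurable $A,B\subset\Omega$, let $N_B(A,\lambda)$ be the supremum of $\dim V$ over subspaces $V\subset\mathcal D$ whose nonzero members vanish outside $A$ and satisfy
$$J(f)<\lambda\int_Bf^2\,dp.$$
For $B=\Omega$ this is the variational count of the Dirichlet eigenvalues of $A$.

Call $B$ *$(\lambda,m)$-admissible* if $N_B(A,\lambda)\le mp(A)$ for every $A$. Define $\delta$ and $\Psi$ by (3) and (4), and call the expression minimized in (3) the *cost* of $(\lambda,B)$. The empty set is always admissible, so $\delta\le1$.

The factor $e^{-t/m}$ in $\Psi$ accounts for regions that the sample misses by chance. For example, take $k\ge2$ isolated vertices of equal mass and $\sigma=0$. Then $\delta(m)=1$ for $m<k$ and $\delta(m)=0$ otherwise, so $\Psi(t)=e^{-t/k}$.

Part (a) of the next lemma is a local form of the approximation bound of Zhou and Srebro (2011, Theorem 2).

**Lemma 2.** *(a) If $W\in\mathcal D^l$ vanishes outside $A$, there is a subspace $H\subset\mathbb R^l$ with $\dim H\le N_B(A,\lambda)$ and*
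$$\int_B\operatorname{dist}(W,H)^2dp\le J(W)/\lambda.$$
*(b) If the sets $A_i$ are disjoint, then $\sum_iN_B(A_i,\lambda/2)\le N_B(\Omega,\lambda)$.*

*Proof.* (a) Diagonalize the form $v\mapsto\int_B\langle v,W\rangle^2dp-J(\langle v,W\rangle)/\lambda$, and let $H$ be spanned by the eigenvectors with positive eigenvalue. The map $v\mapsto\langle v,W\rangle$ is injective on $H$, and its image is counted by $N_B(A,\lambda)$. Summing the form over the remaining eigenvectors gives the inequality.

(b) Take finitely many $f_i$, with $f_i$ vanishing outside $A_i$. The vector $(f_i)$ takes values in the union of the coordinate axes. The sum of the coordinates is $\sqrt2$-Lipschitz on that set and has an extension with the same constant. Hence $J(\sum f_i)\le2\sum J(f_i)$. Squared norms add, so the direct sum of subspaces counted on the left is counted on the right. □

**Lemma 3.** *If $F\in\mathcal D^k$, $|F|\le1$ and $J(F)\le\beta$, then $\iint|F(x)-F(x')|^2dp\,dp\le12\,\delta(3/2)$. Also $\sigma^2\le\frac32\delta(3/2)$.*

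*Proof.* Let $B$ be $(\lambda,3/2)$-admissible. Then $N_B(A,\lambda)=0$ whenever $p(A)\le1/2$. Let $\mu_i$ be a median of $F_i$, and apply this to the positive and negative parts of $F_i-\mu_i$. Since $t\mapsto(t_+,t_-)$ is 1-Lipschitz, we get $\int_B|F-\mu|^2dp\le\beta/\lambda$. Moreover $\mu_i^2\le2\|F_i\|^2$, so $|F-\mu|^2\le6$ everywhere. The double integral is therefore at most $2\beta/\lambda+12p(B^c)$.

For the second claim, either $p(B^c)=1$, or the constants give $N_B(\Omega,\lambda)\ge1$. □

Upper bounds on $\delta$ can be read from any good approximating space.

**Lemma 4.** *Let $\phi_1,\dots,\phi_k$ be orthonormal in $L^2(B,p)$, with $\sum_i\phi_i^2\le m/2$ on $B$. Suppose every $f\in\mathcal D$ is within squared distance $J(f)/\lambda$ of their span in $L^2(B,p)$. Then*
$$\delta(m)\le2\beta/\lambda+p(B^c)+\sigma^2k/m.$$

*Proof.* Let $V$ be a finite-dimensional space counted by $N_B(A,\lambda/2)$. Projection onto the span retains more than half the squared norm of each nonzero member of $V$, so $\dim V\le k$. Summing over an orthonormal basis of $V$ and using Bessel's inequality gives
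$$\tfrac12\dim V\le\sum_i\int_{A\cap B}\phi_i^2\,dp\le \tfrac12mp(A).$$
Thus $B$ is $(\lambda/2,m)$-admissible. □

## 4 Error Analysis

We first bound the error of linear prediction under a fixed prior, in median and then in mean. A minimax argument then removes the prior.

Throughout Sections 4.1 and 4.2, let $F\in\mathcal D^k$ satisfy $|F|\le1$ and $J(F)\le\beta$. Let $(x,Z)$ be a random pair in $\Omega\times\mathbb R^k$ with
$$x\sim p,\qquad|Z|\le2,\qquad\mathbb E|Z-F(x)|^2\le\eta.$$
For independent copies $Z_1,Z_2,\dots$ of $Z$, define
$$g_t(z)^2=\min_{w\in\mathbb R^t}\Big\{\Big|z-\sum_{i\le t}w_iZ_i\Big|^2+\sigma^2|w|^2\Big\}.$$
This is the conditional variance of $\langle\xi,z\rangle$, for a standard Gaussian vector $\xi$, given observations of $\langle\xi,Z_i\rangle$ with noise variance $\sigma^2$. Hence $g_t(z)^2=z^\top Q_tz$, where

$$Q_0=I,\qquad Q_{t+1}=Q_t-\frac{Q_tZ_{t+1}Z_{t+1}^\top Q_t}{Z_{t+1}^\top Q_tZ_{t+1}+\sigma^2}, \tag{7}$$

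with $0/0=0$. Each $g_t$ is a 1-Lipschitz seminorm, and $g_{t+1}\le g_t$.

### 4.1 Median Error

Let $\psi(v)=\min\{1,(2|v|-1)_+\}\,v/|v|$, with $\psi(0)=0$. This map is 2-Lipschitz. For $0<a\le1$, take $\Phi$ from Lemma 1 with radius $2/a$, and set
$$\Theta_{t,a}(z)=\psi(Q_t^{1/2}z/a)\otimes\Phi(z/a).$$
Then $a\Theta_{t,a}$ is 3-Lipschitz and $|\Theta_{t,a}|\le1$, with equality where $g_t\ge a$. The next bound is deterministic and does not depend on the number of observations.

**Lemma 5.** *For $|z|\le2$,*
$$\sum_{t\ge0}\langle\Theta_{t,a}(z),\Theta_{t,a}(Z_{t+1})\rangle^2\le57\,(1+\sigma^2/a^2).$$

*Proof.* Write $z'=Z_{t+1}$, $g=g_t(z)$, $g'=g_t(z')$, $g_+=g_{t+1}(z)$ and $r=|z-z'|$. The $t$-th term vanishes unless $g,g'>a/2$. At most one $t$ has $g>a/2\ge g_+$, and it contributes at most 1.

Consider the terms with $g,g',g_+>a/2$. Each is at most $\rho^2e^{-r^2/(4a^2)}$, where $\rho=z^\top Q_tz'/(gg')$. By (7),
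$$\rho^2=(g_+^{-2}-g^{-2})\,g_+^2\,(1+\sigma^2/g'^2),\qquad g_{t+1}(z')^2=\frac{\sigma^2}{1+\sigma^2/g'^2}.$$
Since $g_+\le r+g_{t+1}(z')$,
$$g_+^2(1+\sigma^2/g'^2)\le2r^2(1+4\sigma^2/a^2)+2\sigma^2.$$
Also $r^2e^{-r^2/(4a^2)}\le\frac32a^2$. The term is therefore at most $14(a^2+\sigma^2)(g_+^{-2}-g^{-2})$. These differences sum to at most $4/a^2$. □

Let $\alpha_m(z)$ be the smallest median of the random variable $g_m(z)$. The function $\alpha_m$ is deterministic and 1-Lipschitz, and $\alpha_m(z)\le|z|$. Put $c_0=10^5$.

**Theorem 6.** *For every integer $m\ge1$,*
$$\int\alpha_m(F)^2dp\le C\big(\delta(m/c_0)+\eta\big).$$

*Proof.* Write $\alpha=\alpha_m$ and $m'=m/c_0$. Fix a $(\lambda,m')$-admissible set $B$, and let $N=N_B(\Omega,\lambda)$. For $a\in\{1,\frac12,\frac14,\dots\}$, put
$$K_a=\{a\le\alpha(F)<2a\},\qquad A_a=\{a/2<\alpha(F)<4a\},\qquad N_a=N_B(A_a,\lambda/2).$$
Let $V=\sum_aa^2p(K_a)\le1$. Then $\int\alpha(F)^2dp\le4V$ and $\sum_aa^2p(A_a)\le6V$. The sets $A_a$ form three families of disjoint sets, so admissibility and Lemma 2(b) give

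$$\sum_a(a^2+\sigma^2)N_a\le6m'V+3\sigma^2N. \tag{8}$$

Fix the sample $(Z_i)$ and an index $0\le t<m$, and define
$$W_a=a\,\chi(\alpha(F)/a)\,\Theta_{t,a}(F).$$
This is a 5-Lipschitz function of $F$ that vanishes outside $A_a$. By (6), $\sum_aJ(W_a)\le150\beta$. Lemma 2(a) gives orthogonal projections $\Pi_a$ of rank at most $N_a$ with
$$\sum_a\int_B|W_a-\Pi_aW_a|^2dp\le300\beta/\lambda.$$
For $x\in K_a$ we have $W_a(x)=a\Theta_{t,a}(F(x))$, so
$$|\Pi_aW_a(x)|^2\le2a^2|\Pi_a\Theta_{t,a}(Z)|^2+18|Z-F(x)|^2.$$
Let $\Sigma_{t,a}=\mathbb E_{x,Z}\big[1_{K_a}(x)\,\Theta_{t,a}(Z)\Theta_{t,a}(Z)^\top\big]$. Using $\operatorname{tr}(\Pi_a\Sigma_{t,a})\le\sqrt{N_a}\,\|\Sigma_{t,a}\|_{HS}$, we obtain

$$\sum_aa^2\int_{B\cap K_a}|\Theta_{t,a}(F)|^2dp\le\frac{300\beta}{\lambda}+18\eta+2\sum_aa^2\sqrt{N_a}\,\|\Sigma_{t,a}\|_{HS}. \tag{9}$$

Now average (9) over the sample and over $t\in\{0,\dots,m-1\}$. For $x\in K_a$, we have $g_t(F(x))\ge g_m(F(x))\ge a$ with probability at least $1/2$. The left side therefore has average at least $\frac12(V-p(B^c))$.

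For the right side, $Z_{t+1}$ is a copy of $Z$ independent of $Q_t$ and of $(x,Z)$. Hence
$$\mathbb E\|\Sigma_{t,a}\|_{HS}^2\le\mathbb E\big[1_{K_a}(x)\langle\Theta_{t,a}(Z),\Theta_{t,a}(Z_{t+1})\rangle^2\big].$$
By Lemma 5, the average of this over $t$ is at most $57(1+\sigma^2/a^2)p(K_a)/m$. By Cauchy–Schwarz and (8), the last term of (9) has average at most
$$2\sqrt{\frac{57\,V(6m'V+3\sigma^2N)}{m}}\le\frac14\Big(V+\frac{\sigma^2N}{m'}\Big).$$
Thus
$$V\le2p(B^c)+1200\beta/\lambda+\sigma^2N/m'+72\eta.$$
Take the infimum over $(\lambda,B)$. □

### 4.2 Mean Error

Theorem 6 controls a median at each point separately. Its failure probability can therefore be reduced by splitting the sample into batches, at every batch size at once.

**Lemma 7.** *For every $n\ge1$, $\ \mathbb E\int g_n(F)^2dp\le C\big(\Psi(cn)+\eta\big)$, where $c=1/(4c_0)$.*

*Proof.* Let $j_*=\lfloor(n-1)/(2c_0)\rfloor$. For $1\le j\le j_*$, let $m_j=\lfloor(n-1)/j\rfloor$. Then $m_j\ge2c_0$ and $m_j\ge n/(2j)$.

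Fix $z$. Let $\mathcal E_j$ be the event $g_{n-1}(z)>\alpha_{m_j}(z)$, and let $\mathcal E_0$ be the sure event. The first $n-1$ observations contain $j$ disjoint batches of size $m_j$, and $g_{n-1}(z)$ is at most the value computed from any one batch. Hence $\Pr(\mathcal E_j)\le2^{-j}$.

If $\mathcal E_{j_*}$ fails, the first $j$ for which $\mathcal E_j$ fails has $g_n(z)\le\alpha_{m_j}(z)$. Otherwise use $g_n(z)^2\le|z-Z_n|^2+\sigma^2$, where $Z_n$ is independent of $\mathcal E_{j_*}$. This gives
$$\mathbb E g_n(z)^2\le\sum_{j=1}^{j_*}2^{1-j}\alpha_{m_j}(z)^2+2^{-j_*}\big(\mathbb E|z-Z|^2+\sigma^2\big).$$
Put $z=F(x)$ and integrate. By Theorem 6 and Lemma 3, the result is at most
$$C\Big(\eta+\sum_{j=1}^{j_*}2^{-j}\delta(m_j/c_0)+2^{-j_*}\delta(3/2)\Big).$$
The definition of $\Psi$ gives $\delta(m_j/c_0)\le e^{j/2}\Psi(cn)$ and $\delta(3/2)\le e^{n/(6c_0)}\Psi(cn)$. Since $e^{1/2}<2$ and $j_*\ge n/(2c_0)-1$, the claim follows. □

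### 4.3 Error of the Minimax Linear Rule

**Theorem 8.** *For every energy, $\beta>0$, $\sigma\in[0,1]$ and $n\ge1$, there is a linear rule such that, for every $f\in\mathcal F$ and every label distribution $P$,*
$$\mathbb E\|\hat f-f\|^2\le C\big(\Psi(cn)+L(f,P)\big).$$

*Proof.* Let $\epsilon=\Psi(cn)\le1$, with $c$ from Lemma 7. If $\epsilon=0$, Lemma 3 shows that $\sigma=0$ and that every $f\in\mathcal F$ is almost surely constant. The rule $\hat f=y_1$ then suffices. So assume $\epsilon>0$.

For $w\in L^2(p^{n+1};\mathbb R^n)$ and a pair $(f,P)$ with $L(f,P)\le\epsilon$, let
$$\mathcal R(w;f,P)=\mathbb E\|\hat f_w-f\|^2+\epsilon\,\mathbb E|w|^2.$$
This is convex and continuous in $w$, with bounded sublevel sets.

Take finitely many such pairs $(f_l,P_l)$ and probability weights $\pi_l$. Define
$$F=(\sqrt{\pi_l}f_l)_l,\qquad Y=(\sqrt{\pi_l}h_l)_l,\qquad s=\epsilon+\sum_l\pi_l\big(\operatorname{Var}_{P_l}(y\mid x)-\sigma^2\big)_+.$$
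Then

$$\sum_l\pi_l\mathcal R(w;f_l,P_l)\le\mathbb E\Big[\Big|F(x)-\sum_iw_iY(x_i)\Big|^2+\sum_iw_i^2\big(\sigma^2+s(x_i)\big)\Big]. \tag{10}$$

The pointwise minimizer of the bracket is a ridge regression. It is measurable, and comparison with $w=0$ shows that it satisfies $|w|^2\le1/\epsilon$.

To bound the minimum, pad $F$ with $q$ zero coordinates and let $Z=(Y(x),\sqrt{s(x)}\,e)$, where $e$ is an independent, uniformly chosen coordinate vector of $\mathbb R^q$. Then $|Z|\le2$ and $\mathbb E|Z-F(x)|^2\le2\epsilon$. When the $n$ sampled coordinate vectors are distinct, the minimum of the bracket is $g_n(F(x))^2$. This event is independent of the points, and its probability tends to 1 as $q\to\infty$. By Lemma 7, the minimum of the right side of (10) is at most $C\epsilon$.

This holds for every $\pi$. By the minimax theorem for finitely many convex functions, the sets $\{w:\mathcal R(w;f,P)\le2C\epsilon\}$ have the finite intersection property. They are weakly compact, so they have a common element $w$.

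Finally, suppose $L(f,P)>\epsilon$. Multiply $f$ and $y$ by $\sqrt{\epsilon/L(f,P)}$. The new pair has misfit at most $\epsilon$. By linearity, the error on the original pair is at most $2C\,L(f,P)$. □

## 5 Optimal Error Rate

We now show that no estimator does substantially better. The first step turns a region with too many modes into a family of bounded functions that exact labels cannot resolve.

Fix $n$. Call $(G,K)$ a *$(\lambda,\theta)$-block* if $G\in\mathcal D^l$, $|G|\le1$, $p(K)>0$, and

$$\mathbb E\int_K\operatorname{dist}\big(G(x),\operatorname{span}\{G(x_1),\dots,G(x_n)\}\big)^2dp(x)\ \ge\ \theta\Big(p(K)+\frac{J(G)}{\lambda}\Big). \tag{11}$$

**Lemma 9.** *If $m\ge3/2$ and $B$ is not $(\lambda,m)$-admissible, there is a $(\lambda,\theta)$-block with $K\subset B$ and $\theta=e^{-C(1+n/m)}$.*

*Proof.* There are a set $A$, an integer $k>mp(A)$, and $F\in\mathcal D^k$ vanishing outside $A$, such that $\int_BFF^\top dp=I$ and $J(F)\le\lambda k$.

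*Selecting one amplitude.* For $a\in2^{\mathbb Z}$, let $F_a=\chi(|F|/a)F$ and $K_a=B\cap\{a\le|F|<2a\}$. Each $F_a$ is a 9-Lipschitz function of $F$. By (6),
$$\sum_a\Big(\frac{J(F_a)}\lambda+m\,p(F_a\ne0)\Big)\le489k\le1956\sum_aa^2p(K_a).$$
Choose $a$ with $p(K_a)>0$ for which the summand on the left is at most $2000a^2p(K_a)$. Set $G=F_a/(4a)$, $K=K_a$ and $\kappa=1/(16a^2)$. Then $|G|\le1$ everywhere, $|G|\ge1/4$ on $K$, and

$$\int_KGG^\top dp\preceq\kappa I,\qquad J(G)\le125\lambda\,p(K),\qquad p(G\ne0)\le\frac{125\,p(K)}{\kappa m}. \tag{12}$$

*Small $m$.* Suppose $m<64000$. If $p(A)\le2/3$, the sample misses $A$ with probability at least $3^{-n}$. The left side of (11) is then at least $3^{-n}p(K)/16$, so $(G,K)$ is the required block.

If $p(A)>2/3$, then $k\ge2$, so some $f$ has $\int_Bf\,dp=0$ and $J(f)<\lambda\int_Bf^2dp$. Let $\mu$ be a median of $f$. Since $\int_B(f-\mu)^2dp\ge\int_Bf^2dp$, one of the functions $(f-\mu)_\pm$ satisfies the same strict inequality. It is nonzero on a set of mass at most $1/2$. Apply the preceding argument to that set, with $k=1$ and $3/2$ in place of $m$.

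From now on $m\ge64000$. Let $M=2^{20}(1+n/m)$. Call $x\in K$ *heavy* if
$$p\{x'\in K:|G(x')-G(x)|<1/32\}\ge\kappa/M,$$
and *light* otherwise.

*Heavy points carry at least half of $K$.* Choose a maximal $1/8$-separated set $z_1,\dots,z_q$ among their images under $G$. If $|G(x)-z_i|\le1/8$, then $\langle G(x),z_i/|z_i|\rangle\ge1/8$. By (12), the points of $K$ with this property have mass at most $64\kappa$. Hence $q\ge p(K)/(128\kappa)$.

The functions $b_i=\min\{1,(2-32|G-z_i|)_+\}$ are nonzero on disjoint subsets of $\{G\ne0\}$. By (6), $\sum_iJ(b_i)\le2048J(G)$. Averaging over $i$ and using (12), some $i$ satisfies
$$p(b_i\ne0)\le32000/m\le1/2,\qquad J(b_i)\le C\lambda\kappa.$$
The set $K'=K\cap\{b_i=1\}$ has mass at least $\kappa/M$, so $J(b_i)/\lambda\le CMp(K')$. The sample misses $\{b_i\ne0\}$ with probability at least $e^{-64000n/m}$. Thus $(b_i,K')$ is the required block.

*Light points carry at least half of $K$.* Let $K'$ be the set of light points. Put $s=64\sqrt{\log M}$ and $G'=G\otimes\Phi(sG)$, with $\Phi$ from Lemma 1 at radius $s$. The map $z\mapsto z\otimes\Phi(sz)$ is $(1+s)$-Lipschitz on the unit ball, and extends by projection onto that ball. Hence $J(G')\le C\lambda p(K)\log M$.

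For light $x$, split $K$ according to whether $|G(x')-G(x)|<1/32$. Lemma 1 and (12) give
$$\int_K\langle G'(x),G'(x')\rangle^2dp(x')\le\frac\kappa M+\frac1M\int_K\langle G(x),G(x')\rangle^2dp(x')\le\frac{2\kappa}M.$$
So $\Sigma=\int_{K'}G'G'^\top dp$ has $\|\Sigma\|_{HS}^2\le2\kappa p(K)/M$, while $\operatorname{tr}\Sigma\ge p(K)/32$.

Let $\Pi$ project onto the span of the $G'(x_i)$. Its expected rank is at most $n\,p(G\ne0)$. Therefore
$$\mathbb E\operatorname{tr}(\Pi\Sigma)\le\sqrt{\frac{250n}{mM}}\;p(K)\le\frac{p(K)}{64}.$$
The left side of (11) for $(G',K')$ is at least $p(K)/64$, which completes the proof. □

**Theorem 10.** *There are absolute constants $c,C>0$ such that, for every probability space, every energy satisfying (5), and all $\beta>0$, $\sigma\in[0,1]$ and $n\ge1$,*
$$c\,\Psi(Cn)\le R(n)\le C\,\Psi(cn).$$

*Proof.* The upper bound is Theorem 8 with zero misfit. For the lower bound, fix $m\ge3/2$ with $\delta=\delta(m)>0$. It suffices to show $R(n)\ge e^{-C(1+n/m)}\delta$. Put $\lambda=4\beta/\delta$ and $\Lambda=16\lambda$.

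*Case 1: no set $B$ with $p(B^c)<\delta/32$ is $(\Lambda,m)$-admissible.*

Let $\theta$ be as in Lemma 9. Take a maximal family of $(\Lambda,\theta)$-blocks $(G_i,K_i)$ with disjoint sets $K_i$. It is countable. Its union has mass at least $\delta/32$, since otherwise Lemma 9 applies to the complement. Keep a finite subfamily whose union $K$ has mass $\mu\ge\delta/64$. The left side of (11) is at most $p(K_i)$, so $\sum_iJ(G_i)\le\Lambda\mu/\theta$.

Let the $\xi_i$ be independent standard Gaussian vectors, and let $\zeta$ be independent and uniform on $[0,2\pi]$. Define
$$f=a\sin\Big(\zeta+\sum_i\langle\xi_i,G_i\rangle\Big),\qquad a^2=\min\Big\{1,\frac{\beta\theta^2}{32\Lambda\mu}\Big\}.$$
By (5) and Markov's inequality, $f\in\mathcal F$ except on an event of probability at most $\theta/32$.

Reveal $\zeta$ and every $\langle\xi_i,G_i(x_j)\rangle$ to the learner. These determine the exact labels. The argument of the sine at $x$ is then conditionally Gaussian. Its variance $v(x)$ is the sum, over the blocks, of the squared distances in (11). Averaged over $\zeta$, the conditional variance of $f(x)$ equals
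$$\tfrac12a^2(1-e^{-v(x)})\ge\tfrac14a^2\min\{1,v(x)\}.$$
By (11), every estimator has expected squared error at least $a^2\theta\mu/4$ on $K$.

We may clip the estimator to $[-a,a]$, so that its squared error on $K$ never exceeds $4a^2\mu$. Removing the exceptional event leaves
$$R(n)\ge a^2\theta\mu/8\ge2^{-14}\theta^3\delta.$$

*Case 2: some $(\Lambda,m)$-admissible set $B$ has $p(B^c)<\delta/32$.*

This set is also $(\lambda,m)$-admissible, and $k=N_B(\Omega,\lambda)\le m$. The cost of $(\lambda,B)$ is at least $\delta$, so $\sigma^2k\ge m\delta/2$. In particular, $\sigma>0$ and $mp(B^c)\le k/16$.

Choose $F\in\mathcal D^k$ with $\int_BFF^\top dp=I$ and $J(F)\le\lambda k$. Let $G$ be the projection of $F$ onto the ball of radius $4\sqrt m$, and let $W=F-G$. Both are 1-Lipschitz functions of $F$, and both are pointwise multiples of $F$ by factors in $[0,1]$.

The function $W$ vanishes outside $A=\{|F|^2>16m\}$, and $mp(A)\le k/16+mp(B^c)\le k/8$. Lemma 2(a) at level $\Lambda$, together with $\int_BWW^\top dp\preceq I$, gives $\int_B|W|^2dp\le k/16+k/8\le k/4$. Writing $\Sigma=\int_\Omega GG^\top dp$, we conclude that
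$$\frac k4\le\int_B|G|^2dp\le k,\qquad\int_BG^\top\Sigma G\,dp\le\operatorname{tr}\Sigma\le k+16m\,p(B^c)\le2k.$$

Rotate coordinates so that $J(\langle\xi,G\rangle)=\sum_i\xi_i^2J(G_i)$. Let the $\xi_i$ be independent with density $\cos^2(\pi t/2)$ on $[-1,1]$, whose Fisher information is $\pi^2$. Set
$$f_\xi=\sin(\tau\langle\xi,G\rangle),\qquad\tau^2=\frac{\delta m}{32k(m+n)}\le\frac{\sigma^2}{16(m+n)}.$$
Then $J(f_\xi)\le\tau^2\lambda k\le\beta$, so $f_\xi\in\mathcal F$. Since $\tau|G|\le1$, we have $\mathbb E\cos(\tau\langle\xi,G(x)\rangle)\ge1/2$. The Fisher information matrix of the data is at most $n\tau^2\sigma^{-2}\Sigma\preceq\Sigma$.

The van Trees inequality (Gill and Levit, 1995) states that the Bayes squared error for a smooth functional $\varphi(\xi)$ is at least $(\mathbb E\partial_v\varphi)^2/(v^\top\mathcal Iv)$ for every direction $v$. Here $\mathcal I$ is the prior information plus the expected data information. Taking $\varphi=f_\xi(x)$ and $v=G(x)$ gives, wherever $G(x)\neq0$,
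$$\mathbb E(\hat f(x)-f_\xi(x))^2\ge\frac{\tau^2|G(x)|^4/4}{\pi^2|G(x)|^2+G(x)^\top\Sigma G(x)}.$$
Integrating over $B$ and applying Cauchy–Schwarz,
$$R(n)\ge\frac{\tau^2k}{64(\pi^2+2)}\ge c\,\delta\,e^{-n/m}.\qquad\square$$

Taking $\sigma=0$ answers the question about predictors with small error. Write $R_0(n)$ for the minimax error with exact labels.

**Corollary 11.** *For every energy, $\beta>0$ and $n\ge1$, there is a linear rule using at most $Cn$ labels such that, for every distribution with marginal $p$ and $|y|\le1$,*
$$\mathbb E(y-\hat f(x))^2\le C\Big(R_0(n)+\inf_{f\in\mathcal F}\mathbb E(y-f(x))^2\Big).$$

*Proof.* Apply Theorem 8 with $\sigma=0$ and with a sufficiently large constant multiple of $n$ labels. Since $\Psi$ is nonincreasing, Theorem 10 bounds the $\Psi$ term by $CR_0(n)$. Finish with $(y-\hat f)^2\le2(y-f)^2+2(f-\hat f)^2$. □

This fails for general convex symmetric classes. Let $f_0=1$ on a set $A$ of mass $\epsilon$ and $f_0=\epsilon$ elsewhere, and consider $\{tf_0:|t|\le1\}$. One exact label identifies the target. The labels $\pm1_A$ are within squared distance $\epsilon^2$ of the class, yet predicting them with error $o(\epsilon)$ takes order $1/\epsilon$ labels or more.

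## 6 Analysis for Vanishing Densities

We evaluate the formula for densities that vanish on one face of a cube. In this section, constants may depend on $d$ and $\gamma$.

**Theorem 12.** *Let $p(x)\propto x_1^\gamma$ on $[0,1]^d$ with $\gamma\ge0$, and let $J=J_p$ and $\beta=1$. Put $\gamma'=\min\{\gamma,\,2\gamma/(\gamma+1)\}$. Then, uniformly over $\sigma\in[0,1]$,*
$$R(n)\asymp r(n):=n^{-\frac2{d+\gamma'}}+(\sigma^2/n)^{\frac2{d+2}}.$$

*Proof.* Since $r$ is a sum of two powers, Theorem 10 reduces the claim to $\delta(m)\asymp r(m)$ for $m\ge3/2$.

Partition the cube into cells of side $h$, with $1/h$ an integer. Let $S$ be the union of the cells meeting $\{x_1<h^{2/(\gamma+1)}\}$. Then $p(S)\gtrsim h^2$, and each cell of $S$ has mass $\lesssim h^{d+\gamma'}$.

For the upper bound, take $B=\Omega$ if $\gamma\le1$, and $B=S^c$ otherwise. Then $p(B^c)\lesssim h^2$, and each cell of $B$ has mass $\gtrsim h^{d+\gamma'}$. The density is log-concave, so every cell satisfies a Poincaré inequality with constant $O(h^2)$ (Bobkov, 1999). Apply Lemma 4 to the normalized indicators of the cells of $B$. It gives
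$$\delta(m)\lesssim h^2+\sigma^2h^{-d}/m\quad\text{whenever }mh^{d+\gamma'}\ge C.$$
Take $h^2$ comparable to a large constant multiple of $r(m)$. If this exceeds 1, use $\delta\le1$.

For the lower bound, suppose an admissible pair $(\lambda,B)$ has cost at most $\epsilon h^2$, for a small constant $\epsilon$. Then $\lambda\ge1/(\epsilon h^2)$ and $p(B^c)\le\epsilon h^2$. Call a cell $Q$ *good* if $B$ contains at least half the mass of its concentric cube of side $h/2$. A bump function in a good cell shows that $N_B(Q,\lambda/2)\ge1$.

The other cells have total mass $\lesssim\epsilon h^2$. So some cell of $S$ is good, and $\gtrsim h^{-d}$ cells are good in all. Admissibility now gives $mh^{d+\gamma'}\gtrsim1$, and Lemma 2(b) gives $\sigma^2h^{-d}/m\lesssim h^2$. Together these force $h^2\gtrsim r(m)$. Choosing $h^2$ comparable to a small enough multiple of $r(m)$ proves $\delta(m)\gtrsim r(m)$. □

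The same cells show that $N_\Omega(\Omega,\lambda)\asymp\lambda^{d/2}$ for $\lambda\ge1$ and every $\gamma$. At constant noise, all these densities have the rate $n^{-2/(d+2)}$. With exact labels, the rate moves from $n^{-2/d}$ toward $n^{-2/(d+2)}$ as $\gamma$ grows, and its form changes at $\gamma=1$.

## 7 Discussion

**Comparison to Laplacian Eigenmaps.** Lemma 4, applied to the first $k$ eigenfunctions, bounds $\delta(m)$ by $2\beta/\lambda_{k+1}+\sigma^2k/m$ when those eigenfunctions are sufficiently spread out. This is the form of (2). Theorem 10 identifies the corrections needed in general: a discarded set, a local count, and the chance of missing a region. We do not claim that least squares on the leading eigenfunctions attains the optimal error.

**Comparison to Sampling Recovery.** Cohen et al. (2013) analyze least squares from i.i.d. points when $\sup_x\sum_{i\le k}\phi_i(x)^2\lesssim n/\log n$, which is a sufficient condition. Krieg (2019) obtains optimal orders for Hilbert classes when the learner chooses the sampling distribution. Krieg et al. (2022) treat uniform sampling of Sobolev functions on regular domains. Here the sampling distribution is arbitrary and imposed, and the two bounds match for each such distribution.

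**Comparison to Minimax Results with Noise.** Sharp rates are known for regular densities and manifolds (Green et al., 2021), and for graphs with polynomial eigenvalue growth (Kirichenko and van Zanten, 2018). Pathak et al. (2024) characterize the risk over general ellipsoids with Gaussian noise by optimizing, over prior covariances, an expected trace of a random inverse matrix. Our class also has a pointwise bound, and the expectation over the sample is replaced by deterministic eigenvalue counts.

**Sources of the Techniques.** The use of least favorable covariances for linear rules follows Donoho et al. (1990) and Pathak et al. (2024). The update (7) underlies the learning-curve approximations of Sollich (1999). Dyadic truncation is a standard tool for Sobolev inequalities (Bakry et al., 1995), and Lemma 4 uses the Bessel argument of Li and Yau (1983). The bound on the mass of a ball in Lemma 9 is the spreading argument of Lee et al. (2014). Considering only the first Dirichlet eigenvalue of each set gives the spectral profile of Goel et al. (2006).

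**Finite Unlabeled Data and Computation.** The theorem applies directly to a graph built on finitely many points, with labeled vertices drawn with replacement and with that graph's energy. It does not say how many unlabeled points are needed to replace a known density. The rule of Theorem 8 depends on $\beta$ and $\sigma$, and it is obtained by a compactness argument. Finding a fast, explicit rule with the same guarantee remains open.
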